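# Learning Safety Constraints from Demonstrators Who Learned Them from Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what happens to safety constraints that are passed on through demonstrations. In each of $T$ generations, $k$ agents with unknown rewards act under the constraints they have inherited. The next generation infers its constraints with CoCoRL (Lindner et al., 2024), that is, as the convex hull of their $d$-dimensional feature expectations. Safety is never lost, but the safe set erodes. We determine the resulting regret up to constant factors in three models.

For optimal demonstrators with linear rewards and $d\ge4$, the worst-case regret is of order $(\log(eT)/k)^{2/(d-1)}$, so the safe set stays useful for exponentially many generations. Without linearity, it is of order $Tk^{-2/(d-1)}$. For Boltzmann-rational demonstrators, $T$ generations cost as much as one generation with $k/T^{(d+1)/2}$ demonstrations, for *every* safe set and *every* linear evaluation reward. In particular, any fixed amount of Boltzmann noise shortens the lifetime of the safe set from exponential in $k$ to order $k^{2/(d+1)}$.

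## 1 Introduction

Constraint inference lets an agent obtain its safety specification from the behavior of others. CoCoRL (Lindner et al., 2024) does so without knowing what the demonstrators were trying to achieve: it permits exactly the convex combinations of their feature expectations. Its convergence analysis assumes that the demonstrators act under the *true* constraints. But where did the demonstrators get their constraints?

Take driving. A new driver learns acceptable speeds and following distances by watching others, and later becomes an example for someone else. A fleet of autonomous vehicles may likewise produce the data on which its successor is trained. CoCoRL is unusually well suited to such a chain. It takes safe policies as input and produces safe policies, and nobody needs to reveal a reward. However, a behavior that falls outside one generation's convex hull is forbidden to all later generations. We ask: *how long does an inherited safe set remain useful?*

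**Contributions.** We (1) formulate constraint inference across generations (Section 3); (2) show that, for optimal demonstrators with linear rewards, $T$ generations cost only a factor $\log T$ in sample size (Section 4.1); (3) show that this fails for general rewards, where worst-case losses add up linearly (Section 4.2); and (4) characterize the regret under Boltzmann-rationality on every instance (Section 4.3).

The table gives the order of the number of demonstrations per generation that is necessary and sufficient for worst-case regret $\varepsilon$ after $T$ generations. Here $\varepsilon$ is small, and $d\ge 4$ and the Boltzmann temperature are fixed.

| Demonstrators | Rewards | Demonstrations per generation |
|---|---|---|
| optimal | linear | $\varepsilon^{-(d-1)/2}\,\log(eT)$ |
| optimal | general | $\varepsilon^{-(d-1)/2}\,T^{(d-1)/2}$ |
| Boltzmann | linear | $\varepsilon^{-d}\,T^{(d+1)/2}$ |

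The upper bounds do not depend on the number of constraints or on the reward distribution. CoCoRL is consistent in all three models when run once. When it is run repeatedly, their lifetimes differ exponentially.

## 2 Background

**Constrained MDPs.** In a constrained Markov decision process (CMDP; Altman, 1999), a policy $\pi$ has a return $G_r(\pi)$ and must keep $n$ expected cumulative costs below their thresholds. Following Lindner et al. (2024), we take the costs to be linear in $d$ features. Safety then depends only on the discounted feature expectation $\mathbf f(\pi)\in\mathbb R^d$.

Let $F$ be the set of feature expectations of safe policies. It is convex because policies can be mixed. We assume that it is compact, and scale it to lie in the Euclidean unit ball $B$.

**Rewards.** A reward $r$ matters only through
$$V_r(x)=\sup\{G_r(\pi):\mathbf f(\pi)=x\},\qquad x\in F .$$
Mixing shows that $V_r$ is concave. We assume that it is upper semicontinuous and scaled to take values in $[-1,1]$.

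Our lower-bound examples consist of a polytope $F$ and concave functions $V$. They are realized by a single-state, one-step CMDP in which an action $x$ has feature vector $x$ and reward $V(x)$, with one constraint for each facet of $F$. Jensen's inequality gives $V_r=V$.

**CoCoRL.** Given demonstrations $x_1,\dots,x_k\in F$, CoCoRL optimizes a new reward over $S=\operatorname{conv}(x_1,\dots,x_k)$. No larger set can be certified from the safety of the demonstrations alone (Lindner et al., 2024, Corollary 1). The policy regret is
$$\mathcal R(r,S)=\max_F V_r-\max_S V_r .$$

## 3 Problem Setup and Vertex-Counting Approaches

We first define the generational process, and then explain why the existing convergence argument does not determine its regret.

### 3.1 Problem Setup

Fix a reward distribution $P$ and let $S_0=F$. In generation $t\ge1$, each of $k$ demonstrators independently draws a reward from $P$ and selects a point $X_{t,i}\in S_{t-1}$. The next generation inherits
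$$S_t=\operatorname{conv}(X_{t,1},\dots,X_{t,k}).$$
Since $F\supseteq S_1\supseteq S_2\supseteq\cdots$, every generation is safe. We study
$$R_T=\mathbb E\,\mathcal R(r,S_T),$$
where $r\sim P$ is independent of the process. This quantity is nondecreasing in $T$.

We use counterparts of the three assumptions of Lindner et al. (2024).

**Assumption 1 (Exact optimality).** A demonstrator with reward $r$ selects the maximizer of $V_r$ on $S_{t-1}$, breaking ties lexicographically.

**Assumption 2 (Linear rewards).** Each reward has the form $V(x)=\langle\theta,x\rangle$ with $|\theta|=1$. We identify it with $\theta$.

**Assumption 3 (Boltzmann-rationality).** The set $F$ has nonempty interior and $k\ge d+1$. A demonstrator with reward $r$ samples from the Lebesgue density proportional to $e^{\beta V_r(x)}$ on $S_{t-1}$, where $0\le\beta<\infty$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $d$ and, under Assumption 3, on $\beta$.

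### 3.2 Limitations of Counting Vertices

Lindner et al. (2024, Theorem 3) prove convergence by waiting until the relevant vertices of $F$ have been demonstrated. This argument extends to many generations.

**Proposition 1.** *Under Assumptions 1 and 2:*

*(i) If $F$ is a polytope with $f_v$ vertices, then $\Pr(\mathcal R(\theta,S_T)>0)\le f_v\log(eT)/k$.*

*(ii) There is an instance with $R_1=(1-1/d)^k$ and $R_T\ge 1-(1-R_1)^T-1/d$.*

Part (i) is vacuous when $f_v>k$, and $n$ constraints can create on the order of $n^{\lfloor d/2\rfloor}$ vertices. In that regime, a typical reward may lose its best vertex, fall back on another, and lose that one too. Part (ii) shows that, on a given instance, the regret can grow almost like $TR_1$. A good bound for one generation therefore does not by itself rule out linear accumulation.

## 4 Erosion of an Inherited Safe Set

We now treat the three models in turn. Appendix A contains all proofs.

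### 4.1 Optimal Demonstrators with Linear Rewards

**Theorem 1 (Logarithmic erosion).** *Let $d\ge4$. Under Assumptions 1 and 2, for all $F$, $P$, $k$ and $T$,*
$$R_T\le C\min\Big\{1,\Big(\frac{\log(eT)}{k}\Big)^{2/(d-1)}\Big\}.$$
*For every $k$, there are a polytope $F$ and a distribution $P$ for which the reverse inequality holds for all $T$, with $c$ in place of $C$. For $d=3$, the lower bound is unchanged and the upper bound holds with an additional factor $\log^3(ek)$.*

The constant does not depend on $T$, so the theorem covers exponentially long horizons. In the worst case, the regret reaches a small fixed level after $e^{\Theta(k)}$ generations.

After the first generation, no new vertices appear. A vertex dies when no demonstrator selects it, and the rewards that preferred it move to the survivors, making them less likely to die. This feedback leaves at most about $k/\log T$ vertices at time $T$. The difficulty is to show that those vertices are well placed.

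The proof classifies each displaced reward by how long it had preferred the dying vertex. Recent arrivals have little probability mass, because otherwise they would have protected the vertex. Long-standing rewards can have more mass, but convex geometry limits how often they suffer a large loss. These two bounds balance at every time scale.

### 4.2 Optimal Demonstrators with General Rewards

Features chosen to describe constraints need not describe rewards. Lindner et al. (2024) suggest that linearity of rewards could be dropped from their analysis. For one generation, this is correct and does not change the worst-case rate. Over many generations, linearity is essential.

**Theorem 2 (Linear erosion).** *Let $d\ge3$. Under Assumption 1, for all $F$, $P$, $k$ and $T$,*
$$R_T\le C\min\{1,\;Tk^{-2/(d-1)}\}.$$
*For every $k$, there are a polytope $F$ and a distribution $P$ for which the reverse inequality holds for all $T$, with $c$ in place of $C$.*

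A concave function can attain its unique maximum inside a facet. In our example, the demonstrators keep selecting new points on the inherited facets, and taking their convex hull cuts off the old vertices. One fixed reward distribution thus incurs the worst-case loss of a single generation again and again.

### 4.3 Boltzmann-Rational Demonstrators

Let $\nu$ be the uniform probability measure on $F$. For a unit vector $\theta$ and $w>0$, let $D_\theta(w)$ be the smallest $D$ for which the *cap*
$$\{x\in F:\langle\theta,x\rangle\ge\max_F\langle\theta,\cdot\rangle-D\}$$
has $\nu$-measure $\min\{w,1\}$. This is the regret from giving up the best $w$-fraction of $F$.

**Theorem 3 (Erosion under noise).** *Let $d\ge2$. Under Assumption 3, for every $F$, $P$, $k$, $T$ and every linear evaluation reward $\theta$,*
$$c\,D_\theta\Big(\frac{T^{(d+1)/2}}{k}\Big)\le\mathbb E\,\mathcal R(\theta,S_T)\le C\,D_\theta\Big(\frac{T^{(d+1)/2}}{k}\Big).$$

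The demonstrators' rewards may be nonlinear, and $\theta$ need not be drawn from $P$. We always have $D_\theta(w)\le2w^{1/d}$, and this order is attained at a vertex of a simplex. For the ball, $D_\theta(w)$ is of order $w^{2/(d+1)}$ for $w\le 1$.

Lindner et al. (2024) leave the base measure of the Boltzmann distribution unspecified. With volume as the base measure, the regret of a linear reward is almost surely positive. The case $T=1$ of Theorem 3 then takes the place of their zero-regret statement.

**Corollary 1 (Collapse time).** *Under the assumptions of Theorem 3, $\Pr(\nu(S_T)\ge1/2)\ge3/4$ for $T\le ck^{2/(d+1)}$, and for all $T$,*
$$\mathbb E\operatorname{diam}(S_T)\le C\exp\big(-cTk^{-2/(d+1)}\big).$$

For the upper bound in Theorem 3, we show that any convex region receiving $N$ demonstrations per generation sustains itself for about $N^{2/(d+1)}$ generations. For the lower bound, we show that a surviving point needs an ancestor in each earlier generation, and that a quadratic potential increases along the ancestral line. In a small cap, such a line is unlikely to exist.

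## 5 Related Work

**Constraint learning.** Scobee and Sastry (2020) infer constraints from demonstrations with a known reward, and Kim et al. (2023) use several known rewards. Lindner et al. (2024) remove the need to know rewards, and Shah et al. (2026) infer shared constraints jointly with individual preferences. These works consider one round of inference. To our knowledge, the regret of repeatedly inherited constraints has not been studied.

**Iterated learning and model collapse.** Chains of learners are a standard model of cultural transmission (Griffiths and Kalish, 2007), and generative models degrade when trained on their own outputs (Shumailov et al., 2024). The closest quantitative work is that of Suresh et al. (2024). They find that a discrete symbol is forgotten in time proportional to its initial count, and that a Gaussian collapses on a time scale linear in the sample size. Our time scales, $e^{\Theta(k)}$ and $k^{2/(d+1)}$, lie on either side of that one.

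Ferbach et al. (2024) show that curation by a single reward concentrates a model on the reward's maximizers. Falahati et al. (2026) show that several rewards can preserve diversity. Theorem 1 shares this second intuition. It gives a sharp finite-sample rate, uniformly over reward distributions, for a learner that estimates a feasible set.

**Convex geometry.** The one-generation exponent $2/(d-1)$ is classical for approximation by polytopes (Dudley, 1974; Bronshtein and Ivanov, 1975) and for random points on smooth boundaries (Reitzner, 2002). Our Lemma 1 is the lifting argument of the first two papers. The relation between random polytopes and caps of measure $1/k$ is due to Bárány and Larman (1988). Our contribution is the dependence on $T$.

The exponent $2/(d+1)$ also governs convex hull peeling, which repeatedly removes the vertices of one fixed sample (Dalal, 2004; Calder and Smart, 2020). Our process instead resamples from a distribution that depends on its past. The idea of following ancestors through tangent half-spaces, used in Theorem 3, comes from these works.

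**Voting.** The process behind Theorem 1 resembles a randomized single transferable vote: unpopular candidates are eliminated and their supporters move on. Anagnostides et al. (2022) use covering arguments to bound the distortion of that rule's winner in low dimensions. We need the quality of the whole surviving set at every time.

## 6 Conclusion

A safe set passed on through demonstrations stays safe, but its useful life depends on how the demonstrators choose. Optimal demonstrators with linear rewards reproduce its vertices exactly and preserve it for exponentially many generations. Nonlinear rewards can make its lifetime sublinear in $k$, and Boltzmann noise always does.

Our analysis is theoretical and assumes exact feature expectations. It also assumes that old data are discarded. Keeping the first generation's demonstrations prevents all further erosion, since later ones never enlarge their hull. Theorem 1 leaves a logarithmic gap for $d=3$, and the constants in Theorem 3 deteriorate as $\beta\to\infty$. The transition between these two theorems when $\beta$ grows with $k$ remains open.

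# Appendix

## A Proofs of Theoretical Results

We write $\alpha=(d-1)/2$ and $L=\log(eT)$, so that $\sum_{t\le T}1/t\le L$. We use John's theorem: every convex body in $\mathbb R^j$ has an affine image that contains the centered ball of radius $1/j$ and lies in the unit ball.

### A.1 Limitations of Counting Vertices

**Proof of Proposition 1.** (i) Let a vertex $v$ of $F$ be selected with probability $p$ in the first generation. As long as $v$ is available, it is selected with probability at least $p$. It is therefore lost by time $T$ with probability at most $\min\{1,Te^{-kp}\}$. Since $pe^{-kp}$ decreases for $p\ge L/k$, we have $p\min\{1,Te^{-kp}\}\le L/k$. Summing over the vertices gives the claim.

(ii) Let $F=\operatorname{conv}(e_1,\dots,e_d)$ and let $P$ be uniform on $\{e_1,\dots,e_d\}$. The regret of $e_j$ is the indicator that $e_j\notin S_T$, so $R_1=(1-1/d)^k$.

A reward whose own vertex is gone selects the surviving vertex of smallest index. Hence, if $e_j$ survives to time $T$ and does not then have the smallest index, the reward $e_j$ was drawn in every generation. The expected number of survivors is thus at most $1+d(1-R_1)^T$. ∎

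### A.2 The Loss in One Generation

For a compact convex set $S$ and a unit vector $\theta$, let $x_S(\theta)$ be the lexicographically largest maximizer of $\langle\theta,\cdot\rangle$ on $S$.

**Lemma 1.** *There is a constant $C_0$ with the following properties.*

*(a) For every compact convex $S\subseteq B$ and $0<\varepsilon\le2$, the unit sphere has a partition into at most $C_0\varepsilon^{-\alpha}$ Borel cells such that, whenever $\theta,\theta'$ share a cell,*
$$\langle\theta,x_S(\theta)-x_S(\theta')\rangle<\varepsilon. \tag{1}$$

*(b) Let $x_1,\dots,x_N\in B$ with $N\ge2$, and let $\rho_i$ be the distance from $x_i$ to the convex hull of the other points. Then $\sum_i\rho_i^\alpha\le C_0$.*

*Proof.* Let $x,x'\in B$, and let $u,u'$ be unit vectors with $g=\langle u,x-x'\rangle\ge0$ and $g'=\langle u',x'-x\rangle\ge0$. Let $y=x+su$ and $y'=x'+s'u'$ be the points where the corresponding rays meet the sphere of radius 2. Since $s,s'\ge1$,
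$$|y-y'|\,|x-x'|\ge\langle y-y',x-x'\rangle\ge|x-x'|^2+g+g'.$$
It follows that
$$g+g'\le|y-y'|^2/4. \tag{2}$$

For (a), partition the sphere of radius 2 into at most $C\varepsilon^{-\alpha}$ Borel sets of diameter at most $\sqrt\varepsilon$. Classify $\theta$ by the point $y$ associated with $(x_S(\theta),\theta)$, and apply (2).

For (b), whenever $\rho_i>0$, choose a unit vector $u_i$ with $\langle u_i,x_i-x_j\rangle\ge\rho_i$ for all $j\ne i$. By (2), the associated points satisfy $|y_i-y_j|>\sqrt{\rho_i}+\sqrt{\rho_j}$. The spherical caps of Euclidean radius $\sqrt{\rho_i}$ about the $y_i$ are therefore disjoint. Each has area at least $c\rho_i^\alpha$. ∎

**Lemma 2.** *For $d\ge3$, Assumption 1 implies $R_t-R_{t-1}\le Ck^{-1/\alpha}$, where $R_0=0$.*

*Proof.* Condition on $S_{t-1}$. Draw $k+1$ independent rewards $V_i$, and let $x_i\in S_{t-1}$ be the points they select. Let $Q$ be the convex hull of all these points, and $Q_i$ the hull with $x_i$ omitted. By exchangeability, the conditional increase in regret is $(k+1)^{-1}\mathbb E\sum_i\ell_i$, where
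$$\ell_i=V_i(x_i)-\max_{Q_i}V_i .$$

If $Q$ is a point, every $\ell_i$ is zero. Otherwise, choose affine coordinates in which $B'/d\subseteq Q\subseteq B'$, where $B'$ is the unit ball of a linear subspace. Let $\rho_i=\operatorname{dist}(x_i,Q_i)$ in these coordinates. Then
$$Q\subseteq Q_i+\rho_iB'\subseteq Q_i+d\rho_iQ.$$
If $d\rho_i<1$, comparing support functions gives $(1-d\rho_i)Q\subseteq Q_i$. By concavity,
$$\max_{Q_i}V_i\ge(1-d\rho_i)V_i(x_i)+d\rho_iV_i(0),$$
so $\ell_i\le2d\rho_i$. This bound is trivial if $d\rho_i\ge1$. Since $\alpha\ge1$, Lemma 1(b) and Hölder's inequality give $\sum_i\ell_i\le C(k+1)^{1-1/\alpha}$. ∎

### A.3 Optimal Demonstrators with Linear Rewards

We work under Assumptions 1 and 2. In the next two lemmas, the process starts from a polytope $S_0\subseteq B$ with $m$ vertices. We will later apply them after restarting the clock.

Let $W_t$ be the vertex set of $S_t$, and call $x_t(\theta)=x_{S_t}(\theta)\in W_t$ the *favorite* of $\theta$. The set $W_t$ consists of the members of $W_{t-1}$ that are selected in generation $t$. The other members *die* in that generation. A reward keeps its favorite until that vertex dies.

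For $v\in W_{t-1}$, define
$$p_t(v)=P\{\theta:x_{t-1}(\theta)=v\},\qquad q_t(v)=(1-p_t(v))^k,$$
and put $p_0=0$, $q_0=1$. Given the past, $v$ dies in generation $t$ with probability $q_t(v)$. While $v$ lives, $p_t(v)$ is nondecreasing and $q_t(v)$ is nonincreasing.

We record two elementary facts. For a set $J\subseteq W_{t-1}$ determined by the past,
$$\Pr(\text{all of }J\text{ die in generation }t\mid\text{past})=\Big(1-\sum_{v\in J}p_t(v)\Big)^k\le\prod_{v\in J}q_t(v). \tag{3}$$
Also, since $-\log(1-p)$ has derivative at least 1, whenever $q_t(v)>0$,
$$k\big(p_t(v)-p_s(v)\big)\le\log\frac{q_s(v)}{q_t(v)}\qquad(0\le s\le t). \tag{4}$$

**Lemma 3.** *For $v\in W_0$ and $\lambda\ge0$,*
$$\Pr\big(\exists s\ge1:\ v\in W_{s-1}\text{ and }(s-1)q_s(v)\ge\lambda\big)\le e^{-\lambda}.$$

*Proof.* Let $Z_t=\exp(\sum_{j=1}^tq_j(v))$ if $v\in W_t$, and $Z_t=0$ otherwise. Since $(1-q)e^q\le1$, this is a nonnegative supermartingale with $Z_0=1$. On the stated event, monotonicity of $q$ gives $Z_{s-1}\ge e^\lambda$. The maximal inequality for nonnegative supermartingales completes the proof. ∎

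Let $\Delta_t(\theta)=\langle\theta,x_{t-1}(\theta)-x_t(\theta)\rangle\in[0,2]$ be the loss of $\theta$ in generation $t$, and define
$$\mu(\varepsilon)=\mathbb E\sum_{t=1}^TP\{\theta:\Delta_t(\theta)\ge\varepsilon\}.$$
The expected total loss over $T$ generations is $\int_0^2\mu(\varepsilon)\,d\varepsilon$.

**Lemma 4 (Large losses are rare).** *For $0<\varepsilon\le2$, put $M=\min\{m,C_0\varepsilon^{-\alpha}\}$ and $\Lambda=\log(em/M)$. Then*
$$\mu(\varepsilon)\le C\,ML\Lambda^2/k.$$

*Proof.* Set
$$\xi=e^{-\Lambda},\qquad\zeta=\xi/L,\qquad\sigma=\log(e\Lambda/\zeta).$$
Then $\Lambda\ge1$, $m\xi=M/e$ and $\zeta\le1/e$. Using $\log L\le L$ for the first inequality below, and $\log L=\Lambda+\log(\xi L)\le\Lambda+\xi L$ for the second, we get
$$\log(T/\zeta)\le3L\Lambda,\qquad\sigma\le3\Lambda+\xi L. \tag{5}$$

For each of the finitely many possible sets $S_t$, fix a partition into at most $M$ cells satisfying (1). Such a partition comes either from Lemma 1(a) or from grouping rewards by their favorite. For a cell $A$ of $S_{\tau-1}$, write $W(A)=\{x_{\tau-1}(\theta):\theta\in A\}$. Inequality (1) has the following consequence for $t\ge\tau$.

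> $(*)$ If some $\theta\in A$ has $x_{t-1}(\theta)=x_{\tau-1}(\theta)$ and $\Delta_t(\theta)\ge\varepsilon$, then $t$ is the generation in which the last members of $W(A)$ die.

Indeed, the favorite of $\theta$ is a member of $W(A)$ that is alive before generation $t$, and any surviving member would keep the loss of $\theta$ below $\varepsilon$.

A positive loss occurs only when the favorite dies. We bound the contributions of different kinds of deaths to $\mu(\varepsilon)$.

**Step 1: early deaths.** Apply $(*)$ with $\tau=t$. If some reward in $A$ loses at least $\varepsilon$, then no demonstrator of generation $t$ has a reward in $A$. Each generation therefore contributes at most
$$\mathbb E\sum_AP(A)(1-P(A))^k\le M/k.$$
The generations $t\le2\Lambda$ contribute at most $2M\Lambda/k$.

**Step 2: premature deaths.** Call the death of $v$ in generation $t$ *premature* if $q_t(v)<\zeta/t$. By (4), $p_tq_t\le k^{-1}q_t\log(1/q_t)$, and $q\log(1/q)$ increases on $[0,1/e]$. Premature deaths thus contribute at most
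$$\frac mk\sum_{t\le T}\frac\zeta t\log\frac t\zeta\le\frac{3ML\Lambda}{k}.$$

**Step 3: overdue vertices.** Call $v$ *overdue* if $v\in W_{s-1}$ and $q_s(v)>\Lambda/s$ for some $s$. In that case $(s-1)q_s(v)>\Lambda-1$. By Lemma 3, the expected number of overdue vertices is at most $me^{1-\Lambda}=M$.

By (4) and (5), a death that is not premature displaces mass at most $3L\Lambda/k$. Such deaths of overdue vertices therefore contribute at most $3ML\Lambda/k$.

**Step 4: recent arrivals have little mass.** Call all remaining deaths *ordinary*. An ordinary death of $v$ in generation $t$ satisfies
$$2\Lambda<t\le T,\qquad q_t(v)\ge\zeta/t,\qquad q_s(v)\le\Lambda/s\quad(1\le s\le t).$$
For a reward $\theta$ with $x_{t-1}(\theta)=v$, let $s(\theta)$ be the first $s\ge1$ with $x_{s-1}(\theta)=v$. Define its *age* to be $\log(t/s(\theta))\in[0,L)$. We claim that, for every $\eta>0$,
$$P\{\theta:x_{t-1}(\theta)=v,\ \text{age}<\eta\}\le(\eta+\sigma)/k. \tag{6}$$

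The left side equals $p_t(v)-p_s(v)$ with $s=\lfloor te^{-\eta}\rfloor$. If $s\ge1$, then $t/s\le2e^\eta$, so $q_s/q_t\le2e^\eta\Lambda/\zeta$. If $s=0$, then $t<e^\eta$, so $q_s/q_t\le e^\eta/\zeta$. In both cases, (4) gives (6).

**Step 5: old rewards rarely suffer large losses.** Let $N(\eta)$ count the ordinary deaths at which some displaced reward of age at least $\eta$ loses at least $\varepsilon$. Clearly $N(\eta)\le m$. We claim that
$$\mathbb EN(0)\le M\Lambda L,\qquad\mathbb EN(\eta)\le6M\Lambda L/\eta\quad(0<\eta\le L). \tag{7}$$
For a cell $A$ of $S_{\tau-1}$ and $t\ge\tau$, let
$$J_t(A)=\{v\in W(A)\cap W_{t-1}:q_t(v)\le\Lambda/t\}.$$
This set is determined before generation $t$.

For the first bound, take $\tau=t>2\Lambda$. By $(*)$, each vertex counted in generation $t$ belongs to a set $J_t(A)$ whose members all die in that generation. By (3), the expected count per cell is at most $\max_{j\ge1}j(\Lambda/t)^j=\Lambda/t$. Summing over cells and generations gives the bound.

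For the second bound, use the checkpoints $\tau_j=\lfloor e^{j\eta}\rfloor$ for $0\le j\le L/\eta$. There are at most $2L/\eta$ of them. If $\theta$ has age at least $\eta$, then $[\log s(\theta),\log t]$ contains a multiple of $\eta$, so $[s(\theta),t]$ contains a checkpoint $\tau$. Charge the death to $\tau$ and to the cell $A$ of $S_{\tau-1}$ containing $\theta$.

By $(*)$, all deaths charged to $(\tau,A)$ occur in a single generation $t>2\Lambda$. They concern members of $J_t(A)$, and all members of $J_t(A)$ die then. Their number is thus at most
$$1+\sum_{t>2\Lambda,\ t\ge\tau}|J_t(A)|\,\mathbf 1\{|J_t(A)|\ge2\text{ and all of }J_t(A)\text{ die in generation }t\}.$$
For $x\le1/2$ we have $\max_{j\ge2}jx^j=2x^2$. By (3), the expectation of this expression is at most
$$1+\sum_{t>2\Lambda}2\Lambda^2/t^2\le3\Lambda.$$
Summing over checkpoints and cells proves (7).

**Step 6: summing over ages.** Split the ages into $[0,\sigma)$ and the intervals $[\eta_j,2\eta_j)$, where $\eta_j=2^j\sigma\le L$ and $j\ge0$. By (6), ordinary deaths contribute at most
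$$\frac1k\Big(2\sigma\,\mathbb EN(0)+3\sum_j\eta_j\,\mathbb EN(\eta_j)\Big).$$
By (5), (7) and $N(0)\le m$,
$$\sigma\,\mathbb EN(0)\le3\Lambda\cdot M\Lambda L+\xi Lm\le4ML\Lambda^2.$$
In the sum, the terms with $\eta_j\le\xi L$ total at most $2\xi Lm\le ML$. There are at most $1+\log_2(1/\xi)\le3\Lambda$ other terms, and each is at most $6M\Lambda L$ by (7). Together with Steps 1–3, this proves the lemma. ∎

**Proof of Theorem 1.**

*Loss from a polytope with $m$ vertices.* Put $\varepsilon_0=(C_0/m)^{1/\alpha}$. Integrating Lemma 4, with the substitution $\varepsilon=\varepsilon_0u$, bounds the expected loss over $T$ generations by
$$\frac{CL}{k}\,m\varepsilon_0\Big(1+\int_1^{\max\{1,2/\varepsilon_0\}}u^{-\alpha}(1+\alpha\log u)^2\,du\Big)\le\frac{CL}{k}\begin{cases}m^{1-1/\alpha},&d\ge4,\\ \log^3(em),&d=3.\end{cases} \tag{8}$$

Now return to the process started from $F$. Since $S_1$ has at most $k$ vertices, Lemma 2 and (8) give the upper bound for $d=3$.

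*Number of surviving vertices.* We claim that
$$\mathbb E|W_t|\le Ck/\log(et)\qquad\text{whenever }\log(et)\le k. \tag{9}$$
This is clear for $t=1$. For $t\ge2$, apply Lemma 3 to the process started from $S_1$. The expected number of $v\in W_t$ with $q_{t+1}(v)\ge t^{-1/2}$ is at most $ke^{-(t-1)/\sqrt t}$. Every other vertex satisfies
$$p_{t+1}(v)>1-t^{-1/(2k)}\ge\frac{\log t}{4k},$$
so there are at most $4k/\log t$ of them. This proves (9).

*Upper bound for $d\ge4$.* Since $R_T\le2$, we may assume $L\le k$. Let $t_0=1$ and $t_j=2^{2^j}$ for $j\ge1$. For each $j$ with $t_j<T$, apply (8) conditionally on $S_{t_j}$. Jensen's inequality and (9) give
$$R_{t_{j+1}}-R_{t_j}\le C\,\frac{2^j}{k}\Big(\frac{k}{2^j}\Big)^{1-1/\alpha}=C\Big(\frac{2^j}{k}\Big)^{1/\alpha}.$$
These indices satisfy $2^j\le CL$, so the geometric sum is at most $C(L/k)^{1/\alpha}$. Lemma 2 bounds the remaining term $R_1$.

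*Lower bound.* Let $P$ be uniform on the sphere, and let $F$ be a polytope with $(1-\rho)B\subseteq F\subseteq B$. For $v\in B$, the inequality $\langle\theta,v\rangle\ge1-\varepsilon$ implies $|\theta-v|^2\le2\varepsilon$, an event of probability at most $C\varepsilon^\alpha$.

A union bound shows that at least half of the rewards have value at most $1-c|W_T|^{-1/\alpha}$ on $S_T$. For $L\le k$, Jensen's inequality and (9) then give
$$R_T\ge c(L/k)^{1/\alpha}-\rho.$$
Take $\rho=ck^{-1/\alpha}/2$. For $L>k$, use monotonicity and the bound at time $\lfloor e^{k-1}\rfloor$. ∎

### A.4 Optimal Demonstrators with General Rewards

**Proof of Theorem 2.** Summing Lemma 2 gives the upper bound. For the lower bound, we may assume that $k$ exceeds a constant depending on $d$. For smaller $k$, the example in Theorem 1 already has $R_1\ge c$.

*The instance.* Write $x=(u,z)\in\mathbb R^{d-1}\times\mathbb R$, and put
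$$H=4d,\qquad\lambda=4(4k)^{1/\alpha},\qquad\Gamma(u,z)=-|u|^2-z.$$
Thus $\Gamma$ measures depth below a paraboloid. Call the points of $\{-2,2\}^{d-1}\times\{-H\}$ *anchors*. Each has $\Gamma=4$.

Let $F$ be the convex hull of the anchors and the points $(u,-|u|^2)$, where $u$ ranges over a fine grid in $I=[-1,1]^{d-1}$ that includes the corners. Since $\Gamma$ is concave, it is nonnegative on $F$. The reward is drawn as follows:

- With probability $1/2$, it is $-|x-v|$ for a uniformly random anchor $v$.
- With probability $1/2$, it is $V_y(u,z)=z-(H+1)|u-y|$ for $y$ uniform on $I$.

These rewards are concave. Rescaling features and rewards to meet the normalization in Section 2 changes only constants.

*The demonstrations.* Let $\mathcal A_t$ be the event that $S_t$ contains all anchors. An available anchor survives whenever its reward is drawn, so
$$\Pr(\mathcal A_T^c)\le T\,2^{d-1}e^{-k/2^d}. \tag{10}$$

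On $\mathcal A_t$, the function $h_t(u)=\max\{z:(u,z)\in S_t\}$ is concave on $[-2,2]^{d-1}$ and takes values in $[-H,0]$. Its supergradients at points of $I$ therefore have norm at most $H$. Hence $(y,h_t(y))$ is the unique maximizer of $V_y$ on $S_t$.

Put $\Gamma_t(y)=\Gamma(y,h_t(y))$. The regret of $V_y$ is $\Gamma_t(y)-\Gamma_0(y)$. Choose the grid fine enough that $\Gamma_0\le1/(4\lambda)$ on $I$.

*The depth grows linearly.* On $\mathcal A_t$, write $(y,h_t(y))=\sum_i\omega_iX_{t,i}$ as a convex combination, and let $u_i$ be the first component of $X_{t,i}$. Expanding the square gives
$$\Gamma_t(y)=\sum_i\omega_i\big(\Gamma(X_{t,i})+|u_i-y|^2\big)\ge\min_i\big(\Gamma(X_{t,i})+|u_i-y|^2\big).$$
Since $\mathcal A_t\subseteq\mathcal A_{t-1}$, it follows that
$$e^{-\lambda\Gamma_t(y)}\le e^{-\lambda}+\sum_ie^{-\lambda\Gamma_{t-1}(y_i)}e^{-\lambda|y_i-y|^2},$$
where the sum is over the demonstrators with rewards of the form $V_{y_i}$.

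Let $Y$ be uniform on $I$ and independent of the process, and put $\phi_t=\mathbb E[\mathbf 1_{\mathcal A_t}e^{-\lambda\Gamma_t(Y)}]$. The Gaussian integral gives $\mathbb E_Ye^{-\lambda|y_i-Y|^2}\le(4/\lambda)^\alpha=1/(4k)$. Each $y_i$ is uniform and independent of the past. Hence
$$\phi_t\le e^{-\lambda}+\phi_{t-1}/4.$$
Since $\phi_0\le1$, we obtain $\phi_T\le4^{-T}+\frac43e^{-\lambda}$.

For $1\le T\le\lambda$ and large $k$, Markov's inequality yields
$$\Pr\Big(\mathcal A_T,\ \Gamma_T(Y)\le\frac{T}{2\lambda}\Big)\le e^{T/2}\phi_T\le\frac{\sqrt e}{4}+\frac43e^{-\lambda/2}\le\frac12 .$$
In the same range, (10) is at most $1/4$. So the regret of $V_Y$ is at least $T/(4\lambda)$ with probability at least $1/4$, and $R_T\ge cT/\lambda$. Monotonicity covers $T>\lambda$. ∎

### A.5 Boltzmann-Rational Demonstrators

Put $b=2/(d+1)$, $\delta=T^{1/b}/k$ and $\kappa=e^{2\beta}$. Since $k\ge d+1$, every $S_t$ almost surely has positive volume. Given the past, the demonstrations of generation $t$ are i.i.d. Their density $\rho_t$ with respect to $\nu$ satisfies
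$$\frac1{\kappa\,\nu(S_{t-1})}\le\rho_t\le\frac{\kappa}{\nu(S_{t-1})}\qquad\text{on }S_{t-1}. \tag{11}$$
We use no other property of the Boltzmann model.

We need two published results.

- **Random polytopes.** For every convex body $K\subset\mathbb R^d$ and $N\ge0$, the hull of $N$ independent uniform points of $K$ misses an expected fraction at most $C(N+1)^{-b}$ of its volume. This follows because ellipsoids maximize that fraction (Groemer, 1974), and for the ball it is of order $N^{-b}$ (see Bárány and Larman, 1988).
- **Negative association.** The coordinates of independent multinomial vectors are negatively associated. In particular, nonnegative nonincreasing functions $g_l$ of disjoint sets of coordinates satisfy $\mathbb E\prod_lg_l\le\prod_l\mathbb Eg_l$ (Joag-Dev and Proschan, 1983).

Fix $\theta$ and abbreviate $D_\theta$ to $D$.

**Lemma 5.** *For $w>0$ and $s\ge1$, we have $D(sw)\le ds\,D(w)$.*

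*Proof.* Since $D$ is constant on $[1,\infty)$, it suffices to treat $sw\le1$. Consider the sections orthogonal to $\theta$ of the smaller cap, and let $a$ be their largest $(d-1)$-volume. The smaller cap has volume at most $aD(w)$.

The larger cap contains the two pyramids over a largest such section whose apexes are a highest and a lowest point of the larger cap. Their total volume is $aD(sw)/d$. The ratio of the two cap volumes is $s$, which gives the claim. ∎

**A coupling.** Let the variables $Y_{t,i}$ be i.i.d. Each is a sample from $\nu$ with probability $1/\kappa$ and a null symbol otherwise. If $Y_{t,i}\in S_{t-1}$, set $X_{t,i}=Y_{t,i}$. Otherwise, draw $X_{t,i}$ independently from the $\nu$-density proportional to $\rho_t-1/\kappa$ on $S_{t-1}$. By (11), this is well defined and gives the demonstrations their correct law.

For a convex body $K\subseteq F$, define
$$K_0=K,\qquad K_t=\operatorname{conv}\{Y_{t,i}:Y_{t,i}\in K_{t-1}\}.$$
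By induction, $K_t\subseteq S_t$.

**Lemma 6 (Survival).** *There is a constant $C_1\ge1$ such that $\nu(K)\ge C_1\delta$ implies $\Pr(\nu(K_T)<\nu(K)/2)\le1/4$.*

*Proof.* Let $w=\nu(K)$, and condition on $K_{t-1}$, with $w'=\nu(K_{t-1})>0$. The points of generation $t$ that fall in $K_{t-1}$ are uniform there. Their number $N$ is binomial with parameters $k$ and $w'/\kappa$, so $\mathbb E(N+1)^{-1}\le\kappa/(kw')$.

By the random polytope bound and Jensen's inequality, the expected measure lost in this generation is at most
$$Cw'(kw')^{-b}\le Cw(kw)^{-b}.$$
The expected loss over $T$ generations is therefore at most $Cw(\delta/w)^b$. Markov's inequality gives the claim for large $C_1$. ∎

**Proof of Theorem 3, upper bound.** Let $j\ge1$ be an integer with $jC_1\delta\le1$. Cut the cap of measure $jC_1\delta$ into $j$ parallel slabs $K^1,\dots,K^j$, each of measure $C_1\delta$. If $S_T$ misses this cap, then all the events $E_l=\{\nu(K^l_T)=0\}$ occur.

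Let $N_{t,l}$ be the number of points $Y_{t,i}$ in $K^l$. Given these counts, the events $E_l$ are independent. The conditional probability of $E_l$ is a function of $(N_{t,l})_{t\le T}$ alone. This function is nonincreasing, because adding a point can only enlarge the sets $K^l_t$.

Negative association and Lemma 6 now give
$$\Pr\big(\mathcal R(\theta,S_T)>D(jC_1\delta)\big)\le\prod_l\Pr(E_l)\le4^{-j}.$$
If $jC_1\delta>1$, the probability on the left is zero. By Lemma 5, $D(jC_1\delta)\le jdC_1D(\delta)$. Summing the tail over $j$ yields $\mathbb E\mathcal R(\theta,S_T)\le CD(\delta)$. ∎

**Proof of Theorem 3, lower bound.** First suppose $\delta\le1/C_1$. Let $\mathcal V_t=\{\nu(S_t)\ge1/2\}$. These events decrease with $t$, and Lemma 6 with $K=F$ gives $\Pr(\mathcal V_T)\ge3/4$.

Put $w=c_1\delta$, where $c_1<2^{-d}$ is a small constant chosen below. The constants $C$ in Steps 1–3 do not depend on $c_1$.

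**Step 1: a potential adapted to the cap.** Define
$$\ell(x)=2-\frac{\max_F\langle\theta,\cdot\rangle-\langle\theta,x\rangle}{D(w)},\qquad K=\{x\in F:\ell(x)\ge0\}.$$
Shrinking $K$ by a factor of 2 about a maximizer of $\ell$ maps it into the cap $\{x\in F:\ell(x)\ge1\}$, which has measure $w$. Hence $\nu(K)\le2^dw<1$. In particular, $\ell(x_0)=0$ for some $x_0\in K$.

Choose affine coordinates in which $B/d\subseteq K\subseteq B$, and use them for the rest of the argument. In these coordinates, $\nu$ has Lebesgue density at most $Cw$. Let
$$\psi(x)=\ell(x)+|x|^2/2,\qquad U=\{x\in K:\psi(x)\ge1\}.$$
The set $U$ contains the cap of measure $w$. We have $\psi\le5/2$ on $K$, and $\psi\le1/2$ on $K\cap\{\ell=0\}$. For $y\in U$, convexity gives
$$1/2\le\psi(y)-\psi(x_0)\le2|\nabla\psi(y)|,$$
so $|\nabla\psi(y)|\ge1/4$.

**Step 2: every surviving point has a parent.** Let $t\ge1$ and $x\in S_t\cap U$. Since $x$ is a convex combination of the demonstrations, some $y=X_{t,i}$ satisfies $\langle\nabla\psi(x),y-x\rangle\ge0$.

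By convexity, $\psi\ge1$ on the segment $[x,y]\subseteq F$. This segment cannot meet $K\cap\{\ell=0\}$, so it stays in $K$. Thus $y\in U$.

Put $z=y-x$ and $g=\nabla\psi(y)=\nabla\psi(x)+z$. The condition on $y$ becomes $|z|^2\le\langle g,z\rangle$, and therefore
$$\psi(x)=\psi(y)-\langle g,z\rangle+|z|^2/2\le\psi(y)-\langle g,z\rangle/2.$$
For $\lambda>0$, slicing according to $s=\langle g,z\rangle$ gives
$$\int_{|z|^2\le\langle g,z\rangle}e^{-\lambda\langle g,z\rangle/2}\,dz\le\frac{C}{|g|}\int_0^\infty s^{(d-1)/2}e^{-\lambda s/2}\,ds\le C\lambda^{-1/b}.$$
Summing over the possible parents, we obtain the deterministic inequality
$$\int_{S_t\cap U}e^{\lambda\psi(x)}\,dx\le C\lambda^{-1/b}Z_t,\qquad Z_t:=\sum_{i:X_{t,i}\in U}e^{\lambda\psi(X_{t,i})}. \tag{12}$$

**Step 3: the cap empties.** Take $\lambda=T/2$, and recall that $kw=c_1T^{1/b}$. On $\mathcal V_t$, inequality (11) shows that the next demonstrations have Lebesgue density at most $Cw$. By (12), on this event,
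$$\mathbb E[Z_{t+1}\mid\text{past}]\le Ckw\,\lambda^{-1/b}Z_t\le Cc_1Z_t\le Z_t/e,$$
provided $c_1$ is small. Also, $\mathbb EZ_1\le Ckw\,e^{5\lambda/2}$. Since the events $\mathcal V_t$ decrease, induction gives
$$\mathbb E[\mathbf 1_{\mathcal V_{T-1}}Z_T]\le Ckw\,e^{5\lambda/2}e^{-(T-1)}.$$

If $S_T$ meets $U$, then Step 2 shows that $Z_T\ge e^\lambda$. Hence
$$\Pr(\mathcal V_{T-1},\ S_T\cap U\ne\emptyset)\le Cc_1T^{1/b}e^{-T/4}\le1/4,$$
where $c_1$ can be chosen independently of $T$.

With probability at least $1/2$, the set $S_T$ therefore misses the cap of measure $w$. By Lemma 5,
$$\mathbb E\mathcal R(\theta,S_T)\ge\tfrac12D(c_1\delta)\ge cD(\delta).$$

**Step 4: the range $\delta>1/C_1$.** If $k\ge C_1$, apply the bound just proved at time $T'=\lfloor(k/C_1)^b\rfloor\le T$. The corresponding value of $\delta$ lies between $2^{-1/b}/C_1$ and $1/C_1$.

If $k<C_1$, then (11) and a union bound show that the first generation misses the cap of measure $1/(2\kappa C_1)$ with probability at least $1/2$.

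In either case, monotonicity and Lemma 5 give $\mathbb E\mathcal R(\theta,S_T)\ge cD(1)\ge cD(\delta)$. ∎

**Proof of Corollary 1.** The first claim is Lemma 6 with $K=F$.

For the second, note that $D_\theta(1)$ is the width of $F$ in direction $\theta$. By Theorem 3, $\lceil k^b\rceil$ generations multiply the expected width in that direction by at most $1-c$. The theorem holds uniformly over starting sets, so it applies conditionally to each successive block of $\lceil k^b\rceil$ generations. Finally, the diameter is at most the sum of the widths along the $d$ coordinate axes. ∎
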